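\documentclass[11pt]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ent}{\mathrm{H}}

\title{Post-Processing Hierarchical Community Structures with Block Models:\\ Exact Inference and a Sharp Complexity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A dendrogram encodes many partitions of a graph, often exponentially many. Pons and Latapy showed how to find the best one when the quality function is a sum over communities. The log-likelihood of a stochastic block model is not such a sum. We prove that one minimum cut nevertheless maximizes it over all these partitions, for the Bernoulli, Poisson, Gaussian and degree-corrected models with any fixed penalty per community, and that the best partitions are nested as the penalty varies. For weights from a one-parameter exponential family, this holds whenever the variance is a concave function of the mean. In every other case, with rational weights allowed, nestedness fails and the problem is NP-hard. We then choose the scale by Peixoto's 2013 description length for the degree-corrected model. On simple graphs, minimizing it over the partitions of a dendrogram takes polynomial time if the average degree is at most $d^*=16.62\ldots$, and is NP-hard under any larger bound on the average degree. At any degree, if a minimizer has at most $n/(3\sqrt m)$ communities ($n$ vertices, $m$ edges), we reach the minimum up to an inverse-polynomial error in expected near-linear time.
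\end{abstract}

\section{Introduction}

Social, biological and technological networks are often organized in groups of vertices, at several scales. Many algorithms look for these \emph{communities} by successive merges or successive splits. Their natural output is a tree, and one must then decide where to cut it.

Formally, let $G=(V,E)$ have $n\ge2$ vertices and $m$ edges. A \emph{dendrogram} is a rooted tree whose nodes are subsets of $V$: the root is $V$, the leaves are the singletons, and each internal node is partitioned by its two or more children. We write $\Pi$ for the set of partitions of $V$ into nodes. The \emph{post-processing} problem of Pons and Latapy \cite{PL} is to maximize a quality function over $\Pi$, the dendrogram being given. All our results concern $\Pi$, and not the set of all partitions of $V$.

Existing methods are of three kinds. The classical one compares only the partitions met while the dendrogram was built. The second is a recursion on the tree, which is exact for \emph{additive} functions $\sum_{C\in\PP}q(C)$. It gives nested optima for the multi-scale functions of \cite{PL}, and the same principle underlies the pruning of decision trees \cite{CART}, scale-sets in image analysis \cite{Guigues} and cluster extraction \cite{FOSC}. The third kind is heuristic search, such as Markov chain Monte Carlo over $\Pi$ \cite{Adaptive}.

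The recursion needs each branch to be decided independently of the others. This excludes the \emph{stochastic block model} \cite{KN,Peixoto13,Peixoto17}, which has become a standard statistical basis for community detection. Its log-likelihood has one term for each \emph{pair} of communities, so the benefit of a split depends on what is done in every other branch. Hierarchies for this model are therefore explored greedily. The closest work is that of C\^ome et al.\ \cite{Come}, who use a penalty linear in the number of communities and follow it by locally optimal merges. We know of no earlier polynomial algorithm that is exact over $\Pi$.

\subsection*{Contribution}

We determine when block models can be post-processed exactly.

First, we show in Section~\ref{sec:best} that, for the usual block models, splitting one community never makes another split less attractive. The best partition in $\Pi$ is then given by a minimum cut. This holds whenever the variance of an edge weight is a concave function of its mean.

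Second, we show in Section~\ref{sec:multi} that the best partitions at different scales are then nested. For the degree-corrected model, all scales with a penalty of at least $\sqrt m/2$ per community are obtained in expected near-linear time, up to an inverse-polynomial error. We also minimize the description length of \cite{Peixoto13} exactly, on every simple graph of average degree at most $d^*=16.62\ldots$ and for every dendrogram.

Finally, Section~\ref{sec:limits} proves that both conditions are sharp. Every non-concave variance function gives an NP-hard problem with rational weights, and so does every bound larger than $d^*$ on the average degree.

Several tools are classical: the reduction of quadratic problems with precedence constraints to minimum cuts \cite{PR,Picard}, the monotonicity of supermodular optima \cite{Topkis}, and parametric flows \cite{GGT}. Our concavity condition is the one under which $\varphi$-entropies tensorize \cite{LO,Chafai}. What is new is that block models on a dendrogram have this structure, together with the resulting algorithms and the two sharp boundaries.

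\section{Finding the best partition for a block model}\label{sec:best}

Call a set $X$ of internal nodes \emph{closed} if it contains all ancestors of its members. Starting from $\{V\}$ and splitting the nodes of $X$ into their children gives a partition $\PP_X$. This is a bijection from closed sets to $\Pi$, and we write $Q(X)$ for $Q(\PP_X)$. Larger sets give finer partitions. If $C$ has $\kappa_C+1$ children and $\kappa(X)=\sum_{C\in X}\kappa_C$, then $|\PP_X|=1+\kappa(X)$.

\begin{definition}
A quality function is \textbf{pairwise} if it has the form
$$Q(\PP)=\sum_{C\in\PP}q(C)+\sum_{\{C,D\}\subseteq\PP,\ C\ne D}b(C,D)$$
with $b$ symmetric. The \textbf{interaction} of two disjoint internal nodes $C$ and $D$, with children $C_i$ and $D_j$, is
$$w(C,D)=\sum_{i,j}b(C_i,D_j)-\sum_i b(C_i,D)-\sum_j b(C,D_j)+b(C,D).$$
We put $w(C,D)=0$ if $C$ and $D$ intersect. The function $Q$ is \textbf{cooperative} if all interactions are nonnegative.
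\end{definition}

Additive functions are those with $b=0$, and adding one to $Q$ changes no interaction. Our main examples are the following.

\paragraph{Block models.} Let $A$ be a symmetric matrix indexed by $V$, and give each vertex a mass $\mu_u>0$. Write $\mu(C)=\sum_{u\in C}\mu_u$ and $A(C,D)=\sum_{u\in C,v\in D}A_{uv}$, and define the density $\rho(C,D)=A(C,D)/(\mu(C)\mu(D))$. Let $\varphi$ have a continuous positive second derivative on an open interval $I$. The densities $A_{uv}/(\mu_u\mu_v)$ must lie in $I$, or at an endpoint to which $\varphi$ extends continuously. We set
$$L_\varphi(\PP)=\frac12\sum_{C,D\in\PP}\mu(C)\mu(D)\,\varphi(\rho(C,D)),\qquad \nu=1/\varphi''.$$
With unit masses, this is the maximized log-likelihood of the block model whose weights come from the natural exponential family with variance $\nu(x)$ at mean $x$, up to a constant and to the convention for diagonal blocks. That convention only changes an additive term. The Bernoulli, Poisson and unit-variance Gaussian models have $\nu(x)=x(1-x)$, $x$ and $1$. Exponential weights have $\nu(x)=x^2$.

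\paragraph{The degree-corrected model.} Let $G$ be simple and without isolated vertices, let $A$ be its adjacency matrix and $\mu_u$ the degree of $u$. Taking $\varphi(x)=x\ln x$, so that $\nu(x)=x$, gives the function of Karrer and Newman \cite{KN}:
$$L(\PP)=\frac12\sum_{C,D\in\PP}A(C,D)\ln\frac{A(C,D)}{\mu(C)\mu(D)}.$$

\begin{theorem}\label{th:coop}
If $\nu$ is concave on $I$, then $L_\varphi$ is cooperative for every matrix, all masses and every dendrogram.
\end{theorem}
\begin{proof}
Fix disjoint internal nodes $C$ and $D$. Put $\sigma_i=\mu(C_i)/\mu(C)$ and $\pi_j=\mu(D_j)/\mu(D)$, and let $z^i$ be the vector $(\rho(C_i,D_j))_j$. Define
$$F(z)=\sum_j\pi_j\varphi(z_j)-\varphi(\bar z),\qquad \bar z=\sum_j\pi_jz_j.$$
Expanding the definition of the interaction gives
$$\frac{w(C,D)}{\mu(C)\mu(D)}=\sum_i\sigma_iF(z^i)-F\Big(\sum_i\sigma_iz^i\Big),$$
so it suffices that $F$ be convex. Its second derivative in a direction $y$ is $\sum_j\pi_jy_j^2/\nu(z_j)-\bar y^2/\nu(\bar z)$. This is nonnegative, as in \cite{LO}, because the Cauchy--Schwarz inequality and concavity give
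$$\bar y^2\le\Big(\sum_j\frac{\pi_jy_j^2}{\nu(z_j)}\Big)\sum_j\pi_j\nu(z_j)\le\Big(\sum_j\frac{\pi_jy_j^2}{\nu(z_j)}\Big)\nu(\bar z).$$
Endpoints of $I$ are handled by continuity.
\qed\end{proof}

The microcanonical likelihood of \cite{Peixoto17} is cooperative too. It has $b(C,D)=\ln A(C,D)!$, so $e^{-w(C,D)}$ is the hypergeometric probability of the table $(A(C_i,D_j))$ given its margins.

We now show that the interactions account for all the dependence between branches. Let $X_C$ be the set of strict ancestors of an internal node $C$, and let $s(C)=Q(X_C\cup\{C\})-Q(X_C)$.

\begin{lemma}\label{lem:exp}
If $Q$ is pairwise, then for every closed set $X$,
\begin{equation}\label{eq:exp}
Q(X)=q(V)+\sum_{C\in X}s(C)+\sum_{\{C,D\}\subseteq X}w(C,D).
\end{equation}
If $Q$ is cooperative, then all closed sets $X$ and $Y$ satisfy
\begin{equation}\label{eq:super}
Q(X\cup Y)-Q(X)\ge Q(Y)-Q(X\cap Y).
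\end{equation}
\end{lemma}
\begin{proof}
Splitting a community $C$ of $\PP_X$ changes $Q$ by
$$\sum_iq(C_i)+\sum_{i<j}b(C_i,C_j)-q(C)+\sum_{D\in\PP_X\setminus\{C\}}\Big(\sum_ib(C_i,D)-b(C,D)\Big).$$
If another community $D$ is split beforehand, this gain increases by exactly $w(C,D)$. Now $X$ is obtained from $X_C$ by splitting, from the top down, its members disjoint from $C$. The gain is therefore $s(C)+\sum_{D\in X}w(C,D)$, and (\ref{eq:exp}) follows by induction on $|X|$. By (\ref{eq:exp}), the two sides of (\ref{eq:super}) differ by the sum of the interactions between $X\setminus Y$ and $Y\setminus X$.
\qed\end{proof}

\begin{theorem}\label{th:cut}
A cooperative quality function can be maximized over $\Pi$ with $\mathcal O(n^2)$ evaluations of $q$ and $b$, $\mathcal O(n^2)$ arithmetic operations, and one minimum cut in a network with at most $n+1$ vertices. This is done by \verb#FindBestBlockPartition#.
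\end{theorem}
\begin{proof}
The dendrogram has fewer than $2n$ nodes and fewer than $n$ internal nodes, so all the $s(C)$ and $w(C,D)$ are computed within the stated bounds. With $p(C)$ as in the function below, (\ref{eq:exp}) becomes
$$Q(X)=q(V)+\sum_{C\in X}p(C)-\frac12\sum_{C\in X,\,D\notin X}w(C,D).$$
Consider the cut whose source side consists of the source and a set $X$. Its capacity is finite if and only if $X$ is closed, and it then equals $\sum_C\max(p(C),0)+q(V)-Q(X)$.
\qed\end{proof}

\begin{function}
\caption{FindBestBlockPartition($Q$)}
create a source, a sink and one vertex per internal node\;
\ForEach{internal node $C$}{
$p(C)\leftarrow s(C)+\frac12\sum_Dw(C,D)$\;
add an arc from the source to $C$ of capacity $\max(p(C),0)$\;
add an arc from $C$ to the sink of capacity $\max(-p(C),0)$\;
add an arc from $C$ to each internal node $D$ disjoint from $C$, of capacity $w(C,D)/2$\;
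add an arc from $C$ to its parent, if any, of infinite capacity\;}
$X\leftarrow$ the nodes on the smallest source side of a minimum cut\;
\Return{$\PP_X$}
\end{function}

\section{Multi-scale block structure detection}\label{sec:multi}

Refining a partition never decreases $L_\varphi$, by Jensen's inequality, so communities must be given a price. We first treat this price as a scale factor, and then show how to choose it.

\subsection{Multi-scale quality functions}

\begin{definition}
For a cooperative $Q$ and $\lambda\ge0$, let $Q_\lambda(\PP)=Q(\PP)-\lambda|\PP|$. We denote by $X_\lambda$ the smallest closed set maximizing $Q_\lambda$, and by $\PP_\lambda$ the corresponding partition.
\end{definition}

The function $Q_\lambda$ is cooperative. By (\ref{eq:super}) its maximizers are closed under intersection, so $X_\lambda$ is well defined.

\begin{theorem}\label{th:nest}
Let $Q$ be cooperative and $\lambda<\lambda'$. Every maximizer of $Q_\lambda$ refines every maximizer of $Q_{\lambda'}$. There are at most $n$ distinct partitions $\PP_\lambda$, and they can all be found from the values of $q$ and $b$ in $\mathcal O(n^3)$ arithmetic operations.
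\end{theorem}
\begin{proof}
Let $X$ maximize $Q_\lambda$ and let $Y$ maximize $Q_{\lambda'}$. By (\ref{eq:super}),
$$0\ge Q_\lambda(X\cup Y)-Q_\lambda(X)\ge Q_{\lambda'}(Y)-Q_{\lambda'}(X\cap Y)+(\lambda'-\lambda)\kappa(Y\setminus X)\ge(\lambda'-\lambda)\kappa(Y\setminus X).$$
Hence $Y\subseteq X$. A chain of partitions has at most $n$ members. To pass from $Q$ to $Q_\lambda$ in the network, add $\lambda\kappa_C$ to the capacity from each $C$ to the sink. For a network on $\mathcal O(n)$ vertices in which only the sink capacities vary, as nondecreasing affine functions of $\lambda$, the algorithm of \cite{GGT} finds all breakpoints and their cuts in $\mathcal O(n^3)$ operations.
\qed\end{proof}

Each community thus belongs to $\PP_\lambda$ for an interval of values of $\lambda$. The reordered dendrogram and the community lifetimes of \cite{PL} are therefore available for block models.

\subsection{Finding the best partitions in near-linear time}

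The network may have order $n^2$ arcs even when $G$ is sparse. For the degree-corrected function $L$, most of it can be discarded in advance.

Choose an oriented edge uniformly at random. Let $\Ent(\PP)$ be the entropy of the community of its tail, and $\Ent_2(\PP)$ the joint entropy of the communities of its two ends. Then
\begin{equation}\label{eq:info}
L(\PP)=m\big(2\Ent(\PP)-\Ent_2(\PP)\big)-m\ln 2m.
\end{equation}
Put $\eta(C)=\sum_i\mu(C_i)\ln(\mu(C)/\mu(C_i))$, so that $2m\Ent(\PP_X)=\sum_{C\in X}\eta(C)$. Since $\Ent_2$ does not decrease under refinement, closed sets $X\subseteq Y$ satisfy
\begin{equation}\label{eq:eta}
L(Y)-L(X)\le\sum_{C\in Y\setminus X}\eta(C),\qquad\text{and moreover}\qquad\sum_C\eta(C)\le2m\ln n.
\end{equation}
We write $\tilde{\mathcal O}$ for bounds up to a power of $\log m$. We use the result of \cite{BLL} that a maximum flow with $N$ vertices, $M$ arcs and integer capacities at most $W$ can be found with high probability in time $(M+N^{3/2})\log^{\mathcal O(1)}(NW)$. A maximum flow can be checked in linear time, so this is also a bound on the expected time needed for a correct answer.

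\begin{theorem}\label{th:fast}
Fix $c>0$. Given a simple graph without isolated vertices, any dendrogram and $\lambda_0\ge1/2$, one can compute in expected time $\tilde{\mathcal O}(m+m^2/\lambda_0^2)$ a chain of nested partitions in $\Pi$ which contains, for every $\lambda\ge\lambda_0$, a partition within $m^{-c}$ of the maximum of $L_\lambda$. For $\lambda_0=\sqrt m/2$ the time is $\tilde{\mathcal O}(m)$.
\end{theorem}
\begin{proof}
Compute integers $\hat\eta(C)\in[\eta(C),\eta(C)+2]$. The additive recursion of \cite{PL} finds in linear time a closed set $U$ maximizing $\sum_{C\in U}(\hat\eta(C)-\lambda_0\kappa_C/2)$. This maximum is nonnegative, so by (\ref{eq:eta}) the partition $\PP_U$ has $K=\tilde{\mathcal O}(1+m/\lambda_0)$ communities. For any closed $X$, comparing $U$ with $U\cup X$ gives $\sum_{C\in X\setminus U}\hat\eta(C)\le\lambda_0\kappa(X\setminus U)/2$. Hence, for $\lambda\ge\lambda_0$,
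$$L_\lambda(X)-L_\lambda(X\cap U)\le\sum_{C\in X\setminus U}\big(\eta(C)-\lambda\kappa_C\big)\le-\frac{\lambda_0}2\kappa(X\setminus U).$$
Every maximizer is thus contained in $U$, and we truncate the dendrogram at $\PP_U$. The remaining values $A(C,D)$, $s(C)$ and $w(C,D)$ are computed in time $\tilde{\mathcal O}(m+K^2)$.

Round $s$ and $w$ to multiples of $\delta$, keeping $w\ge0$, and restrict $\lambda$ to multiples of $\delta$. This changes each value of the objective by $\mathcal O(n^2\delta)$, so an inverse polynomial $\delta$ gives the required accuracy. The proofs of Theorems~\ref{th:cut} and~\ref{th:nest} use only (\ref{eq:exp}) with $w\ge0$, so they apply to the rounded function. By (\ref{eq:eta}), the partition $\{V\}$ is optimal for $\lambda>2m\ln n$. We add it to the chain, which leaves polynomially many values of $\lambda$.

Solve the two extreme values, and then bisect. Let $\lambda<\lambda'$ be consecutive solved values. If $X_\lambda=X_{\lambda'}$, nothing remains to be done between them. Otherwise the solution at the midpoint lies between $X_{\lambda'}$ and $X_\lambda$. We contract $X_{\lambda'}$ into the source and the complement of $X_\lambda$ into the sink. In one round of bisection the remaining sets $X_\lambda\setminus X_{\lambda'}$ are disjoint. Their networks are therefore built in time $\tilde{\mathcal O}(K^2)$, and they form a single flow problem with $\mathcal O(K)$ vertices and $\mathcal O(K^2)$ arcs. After scaling, its capacities can be taken to be integers polynomial in $m$. Each of the $\mathcal O(\log m)$ rounds costs expected time $\tilde{\mathcal O}(K^2)$.
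\qed\end{proof}

\subsection{The most relevant scale}

Block models come with their own notion of relevance: the best partition is the one that compresses the graph most. Up to terms independent of $\PP$, the description length of \cite{Peixoto13} for the degree-corrected model is
$$\Sigma(\PP)=-L(\PP)+g(|\PP|),\qquad g(k)=n\ln k+m\,h\Big(\frac{k(k+1)}{2m}\Big),$$
where $h(x)=(1+x)\ln(1+x)-x\ln x$. The two terms of $g$ pay for the labels of the vertices and for the edge counts between communities. The penalty is no longer linear, and its curvature decides the complexity of the problem.

\begin{definition}
Let $\psi(x)=x\ln(1+1/x)-2x/(1+x)$. The \textbf{critical degree} is $d^*=1/\max_{x>0}\psi(x)$.
\end{definition}

With $u=1/(1+x)$ we have $\psi'(x)/u^2=-\frac32+\frac u3+\frac{u^2}4+\cdots$, which is monotone in $u$. So $\psi$ has a unique maximizer $x^*$. One finds $x^*=0.075\ldots$ and $d^*=16.62\ldots$

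\begin{theorem}\label{th:mdl}
Consider a simple graph without isolated vertices and any dendrogram. Let $k^*$ be the number of communities of some minimizer of $\Sigma$ over $\Pi$, and let $\PP_\lambda$ be defined from $L$.
\begin{enumerate}
\item If $2m/n\le d^*$, or if $k^*\le n/(3\sqrt m)$, then some $\PP_\lambda$ minimizes $\Sigma$, and an exact minimizer can be found in polynomial time.
\item If $2m/n\le d^*$ and $k^*\le\sqrt m$, or if $k^*\le n/(3\sqrt m)$, then for any fixed $c>0$ a partition within $m^{-c}$ of the minimum can be found in expected time $\tilde{\mathcal O}(m)$.
\item In all cases, some $\PP_\lambda$ is within $\frac32k^*\sqrt m$ of the minimum.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\PP^*$ be the minimizer and $\lambda=g'(k^*)$. Suppose that the tangent to $g$ at $k^*$ lies above $g$ on $[1,n]$. If $\PP$ is within $\varepsilon\ge0$ of the maximum of $L_\lambda$, then
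\begin{equation}\label{eq:tangent}
\Sigma(\PP)\le-L_\lambda(\PP)+g(k^*)-\lambda k^*\le-L_\lambda(\PP^*)+\varepsilon+g(k^*)-\lambda k^*=\Sigma(\PP^*)+\varepsilon.
\end{equation}
We verify the supposition under each hypothesis of part 1. Writing $x=k(k+1)/2m$, we have
\begin{equation}\label{eq:g}
g'(k)=\frac nk+\Big(k+\frac12\Big)\ln\Big(1+\frac1x\Big),\qquad
g''(k)=-\frac n{k^2}+\frac{\psi(x)}x-\frac1{4mx(1+x)}.
\end{equation}
Since $n/k^2>n/(2mx)$, we get $xg''(k)<\psi(x)-n/2m$. If $2m/n\le d^*$, then $g$ is concave on $[1,\infty)$, as required.

Suppose instead that $k^*\le n/(3\sqrt m)$. The inequality $\ln(1+z)\le\sqrt z$ gives, for $k\ge1$,
$$g'(k)\le\frac nk+\frac32\sqrt m,\qquad g''(k)\le-\frac n{k^2}+\frac{\sqrt{2m}}k.$$
So $g$ is concave on $[1,2k^*]$. For $k\ge2k^*$ we have $g'(k)\le n/(2k^*)+\frac32\sqrt m\le n/k^*\le g'(k^*)$. The tangent again lies above $g$.

For the exact algorithm, note that $e^{2\Sigma(\PP)}$ is a rational number with polynomially many bits. Distinct values of $\Sigma$ therefore differ by at least $2^{-B}$, with $B$ polynomial in $m$. For each $k\le n$, apply Theorem~\ref{th:cut} to $L_{g'(k)}$, computing the capacities to enough bits that the total error is below $2^{-B}$. By (\ref{eq:tangent}), the best of these $n$ partitions is a minimizer. This proves part 1.

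In the first case of part 2, concavity gives $\lambda\ge g'(\sqrt m)\ge\sqrt m\ln2$. In the second case $\lambda\ge n/k^*\ge3\sqrt m$. Apply Theorem~\ref{th:fast} with $\lambda_0=\sqrt m/2$ and a larger constant $c$, and evaluate $\Sigma$ along the chain using (\ref{eq:exp}). Then (\ref{eq:tangent}) concludes.

For part 3, the concave function $\tilde g(k)=g(1)+n\ln k+\frac32\sqrt m\,(k-1)$ satisfies $g(k)\le\tilde g(k)\le g(k)+\frac32k\sqrt m$. Apply (\ref{eq:tangent}) to $-L+\tilde g$.
\qed\end{proof}

\section{Limits of post-processing}\label{sec:limits}

In this section we show that neither the concavity of the variance nor the bound $d^*$ can be relaxed. For a graph $\Gamma$ and a set $S$ of its vertices, $e(S)$ denotes the number of edges of $\Gamma$ inside $S$.

\subsection{Non-concave variance functions}

\begin{theorem}\label{th:dich}
Suppose that $\nu$ is not concave on $I$. There are a rational $\lambda_0>0$ and a finite set of rationals in $I$ such that maximizing $L_\varphi(\PP)-\lambda_0|\PP|$ over $\Pi$ is NP-hard for unit masses, binary dendrograms and matrices with entries in this set. There is also an instance whose maximizers at two positive values of $\lambda$ are unique and not nested.
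\end{theorem}
\begin{proof}
Since $\nu$ is continuous, there are $x_1,x_2\in I$, with midpoint $x$, such that $\bar y=(\nu(x_1)+\nu(x_2))/2>\nu(x)$. Consider the $2\times2$ table $t_{ij}=x_i+(-1)^j\varepsilon\nu(x_i)$. By Taylor's formula, two pairs of vertices joined by this table have interaction
$$2\varepsilon^2\bar y\big(1-\bar y/\nu(x)\big)+o(\varepsilon^2),$$
which is negative for small $\varepsilon$. After a small perturbation we have a rational table with interaction $-\omega<0$. We now write $x$ for its mean. Let $r,r'\ge0$ be the gains in this block when only its rows, or only its columns, are separated. Fix a rational $\theta_0>0$ with $x\pm\theta_0\in I$. The function $J(\theta)=\varphi(x+\theta)+\varphi(x-\theta)-2\varphi(x)$ increases continuously from $0$ on $[0,\theta_0]$. Fix a rational $\lambda_0>2r+2r'+\omega$ and an integer $M$ with $MJ(\theta_0)>\lambda_0+\omega$.

Let $\Gamma$ be an oriented graph on $N$ vertices, with in-degrees $d^-$ and out-degrees $d^+$ at most $2$. The set $V$ consists of a pair $\{a_1,a_2\}$ for each vertex $a$ of $\Gamma$, of $M$ further vertices called anchors, and of two sets $Y_1,Y_2$ of size $R$. All entries of the symmetric matrix $A$ equal $x$, except that:
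\begin{itemize}
\item $A_{a_ia'_j}=t_{ij}$ for each arc from $a$ to $a'$;
\item $A_{a_iz}=x+(-1)^i\theta_a$ for each anchor $z$, where $\theta_a\in[0,\theta_0]$ is chosen below;
\item the entries in $Y_i\times Y_j$ equal $x+(-1)^{i+j}\theta_0$.
\end{itemize}
The dendrogram detaches the pairs and the anchors one at a time, down to the node $Y=Y_1\cup Y_2$. The children of $Y$ are $Y_1$ and $Y_2$, and below them the tree is binary and arbitrary.

A partition that does not split $Y$ has $L_\varphi\le\frac12n^2\varphi(x)+\mathcal O(N)$. The coarsest one that does has $L_\varphi=\frac12n^2\varphi(x)+R^2J(\theta_0)$ and $N+M+2$ communities. If $R$ is a large enough multiple of $N$, every maximizer with $0<\lambda\le\lambda_0+\omega$ therefore splits $Y$. It does not split $Y_1$ or $Y_2$, in each of which all rows of $A$ are equal. A maximizer is thus described by the set $S$ of split pairs, and its value is a constant plus
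$$\sum_{a\in S}(\beta_a-\lambda)-\omega\,e(S),\qquad\beta_a=r\,d^+(a)+r'd^-(a)+MJ(\theta_a).$$
Rational choices of $\theta_a$ give a dense set of values of $\beta_a$ in $(\lambda_0-\omega,\lambda_0+\omega)$.

Let $\Gamma$ be a $4$-regular graph with an Eulerian orientation. Use one fixed $\theta$ at all vertices, such that $0<\beta_a-\lambda_0<\omega$. Deleting from $S$ an endpoint of an edge inside $S$ increases the value, so the maximizers for $\lambda_0$ are the maximum independent sets. Finding one is NP-hard in $4$-regular graphs \cite{FSS}.

For the last claim, let $\Gamma$ have just two arcs, from $a$ to $a'$ and from $a$ to $a''$. Take $\beta_{a'}=\beta_{a''}=\beta$ close to $\lambda_0$, and $\beta_a=\beta+\xi$ with $0<\xi<\omega/4$. The unique maximizer is $\{a\}$ at $\lambda=\beta+\xi/2$, and it is $\{a',a''\}$ at $\lambda=\beta-2\xi$.
\qed\end{proof}

\subsection{Above the critical degree}

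When the average degree exceeds $d^*$, the penalty $g$ is convex on a window of values of $k$. We force the number of communities into this window, where the penalty charges a constant for each \emph{pair} of further splits. Interactions refund this charge along the edges of a given graph.

\begin{theorem}\label{th:hard}
For every $d>d^*$, minimizing $\Sigma$ over $\Pi$ is NP-hard for binary dendrograms and simple graphs without isolated vertices whose average degree is at most $d$.
\end{theorem}
\begin{proof}
We may assume $d$ rational. Fix a rational $x_0\in(0.07,0.08)$ with $\psi(x_0)>1/d$, and put $\gamma=(\psi(x_0)-1/d)/x_0>0$. We reduce from the maximum clique problem in a graph $\Gamma$ on $N$ vertices. We may assume $N$ large, and implied constants depend only on $d$ and $x_0$.

\medskip\noindent\emph{Sizes.} Let
$$M=N^5,\qquad W=2N^8,\qquad t=\lceil W/d\rceil,\qquad K=\lfloor x_0W\rfloor,\qquad k_0=K-N.$$
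The graph $G$ will consist of $K$ \emph{atoms}, each with $t$ vertices and total degree $W$. Thus $n=Kt$ and $2m=KW$. The average degree is at most $d$, both $n$ and $m$ are $\Theta(W^2)$, and $n\le m/8$.

By (\ref{eq:g}), $g''=\gamma+\mathcal O(N/W)$ on $[k_0,K]$. With $\lambda=g(k_0+1)-g(k_0)$, this gives
\begin{equation}\label{eq:window}
g(k_0+j)=g(k_0)+\lambda j+\gamma\binom j2+\mathcal O(N^3/W)\qquad(0\le j\le N).
\end{equation}
For $1\le k\le K$ we have $x=k(k+1)/2m\le0.08$. Since $x\ln(1+1/x)$ is increasing,
\begin{equation}\label{eq:slope}
kg'(k)\le n+2mx\ln(1+1/x)\le0.55\,m.
\end{equation}
In particular $t\le\lambda\le0.28\,W$.

\medskip\noindent\emph{Edges.} Each vertex $a$ of $\Gamma$ receives a pair $U_a$ of atoms, and two further atoms are called anchors. A \emph{link} with parameter $j$ between two pairs of atoms consists of $M+j$ edges between their first atoms, $M+j$ between their second atoms, and $M-j$ for each of the two other combinations. All atoms have the same total degree. Hence the contribution of a link to $L$ is unchanged when only one of the two pairs is split, and when both are split it increases by
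$$J(j)=2(M+j)\ln(1+j/M)+2(M-j)\ln(1-j/M).$$
For $j=\mathcal O(\sqrt M)$ we have $J(j)=2j^2/M+\mathcal O(1/M)$. Every number in a fixed interval $[0,B]$ is therefore within $\mathcal O(M^{-1/2})$ of some $J(j)$.

For each edge $aa'$ of $\Gamma$, link $U_a$ and $U_{a'}$ with $J=\gamma+\mathcal O(M^{-1/2})$. Also link each $U_a$ to the two anchors, with a parameter $j_a$. Each atom of $U_a$ then has an even number $W_a=W-\mathcal O(MN)$ of edge ends left. Place an even number $f_a$ of edges between the two atoms, and $(W_a-f_a)/2$ edges inside each. When $U_a$ is split, these edges increase $L$ by
$$W_a\big(\ln2+y\ln y+(1-y)\ln(1-y)\big),\qquad y=f_a/W_a.$$
As $f_a$ runs over the even numbers in $[W_a/10,W_a/2]$, this quantity decreases from more than $0.36\,W$ to $\mathcal O(1)$, by steps of at most $2\ln9<5$. We can thus choose $f_a$, and then $j_a$, so that this quantity plus $J(j_a)$ equals $\lambda+\gamma/2+\mathcal O(M^{-1/2})$.

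All remaining edge ends are paired inside their atoms, where their number is even. Every prescribed number of edges is at most $W=o(t^2)$, and every atom has at least $W/5\ge t$ internal edges. So $G$ can be made simple and without isolated vertices. All these choices take polynomial time.

\medskip\noindent\emph{Dendrogram.} The $k_0$ \emph{units} are the $N$ pairs $U_a$ and the $K-2N$ other atoms. Take any binary tree whose leaves are the units, and let $T$ be its set of internal nodes. The children of $U_a$ are its two atoms. Inside each atom, detach the vertices one at a time in order of nondecreasing degree.

\medskip\noindent\emph{A minimizer splits no atom.} Suppose that $\PP$ does, and let $\PP'$ be obtained by undoing all splits inside atoms. Put $k=|\PP|$, $k'=|\PP'|\le K$ and $j=k-k'$. If $i$ vertices are detached from an atom, their total degree is $u\le iW/t\le id$. The corresponding values of $\eta$ sum to at most
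$$u\ln W+(W-u)\ln\frac W{W-u}\le u(1+\ln W),$$
and also to at most $W\ln t$. By (\ref{eq:eta}),
$$L(\PP)-L(\PP')\le\min\big(jd(1+\ln W),\ 2m\ln t\big).$$
If $k\le n/\ln^2W$, then $g(k)-g(k')\ge n\ln(k/k')\ge nj/k\ge j\ln^2W$, which exceeds the first bound. Otherwise $h(x)\ge\ln x$ gives $g(k)\ge(2n+2m)\ln W-\mathcal O(m\ln\ln W)$, whereas $g(k')\le n\ln W+\mathcal O(m)$. Since $n=\Theta(m)$, the difference exceeds the second bound. In both cases $\Sigma(\PP')<\Sigma(\PP)$.

\medskip\noindent\emph{A minimizer splits every node of $T$.} Let $X$ be a closed set that splits no atom and does not contain $T$. Put $k_1=|\PP_{X\cap T}|<k_0$. Passing from $X$ to $X\cup T$ raises the number of communities from $k_1+j$ to $k_0+j\le K$, where $j$ counts the split pairs. By (\ref{eq:slope}), the penalty increases by at most $0.55\,m\ln(k_0/k_1)$. By (\ref{eq:super}), $L$ increases by at least $L(T)-L(X\cap T)$, which we now estimate.

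In $\PP_T$ and in $\PP_{X\cap T}$, only the $\mathcal O(MN^2)$ edges of the links can join distinct communities. For these two partitions,
$$0\le m(\Ent_2-\Ent)=\frac12\sum_{C,D}A(C,D)\ln\frac{\mu(C)}{A(C,D)}=\mathcal O(MN^2\ln m)=o(W),$$
because a diagonal term is at most $\mu(C)-A(C,C)$. Let $j_C$ be the number of units in a community $C$ of $\PP_{X\cap T}$. Units have total degree at least $W$, and $\sum_i\mu_i\ln(\sum_l\mu_l/\mu_i)$ is nondecreasing in each $\mu_i$. So (\ref{eq:info}) and convexity give
$$L(T)-L(X\cap T)\ge\frac W2\sum_Cj_C\ln j_C-o(W)\ge\frac W2k_0\ln\frac{k_0}{k_1}-o(W).$$
Now $Wk_0/2=(1-o(1))m$ and $m\ln(k_0/k_1)\ge m/k_0\ge W/2$. The gain in $L$ therefore exceeds the increase in the penalty, and $X$ is not a minimizer.

\medskip\noindent\emph{The minimizers are the maximum cliques.} A minimizer is now described by the set $S$ of vertices $a$ such that $U_a$ is split. The anchors are distinct units, so they are separated. By (\ref{eq:window}) and the choice of the edges, splitting the pairs of $S$ lowers $\Sigma$ by
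$$\gamma\Big(\frac{|S|}2+e(S)-\binom{|S|}2\Big)+\mathcal O\big(N^2M^{-1/2}+N^3/W\big).$$
The error is $o(1)$ and the bracket is a multiple of $1/2$. If $S$ contains two non-adjacent vertices, deleting one of them increases the bracket. For a clique the bracket equals $|S|/2$. Every minimizer of $\Sigma$ thus gives a maximum clique of $\Gamma$.
\qed\end{proof}

\section{Conclusion}

Exact post-processing and nested scales do not require additivity. It is enough that splits never hinder one another, and for block models this is guaranteed exactly when the variance is a concave function of the mean. For the degree-corrected model on simple graphs, the description length of \cite{Peixoto13} can be minimized over the partitions of any dendrogram in polynomial time up to average degree $d^*=16.62\ldots$, and under no larger bound unless $\mathrm{P}=\mathrm{NP}$.

The value $d^*$ belongs to this particular description length. Other priors, including the nested ones of \cite{Peixoto17}, give other penalties, whose complexity we have not determined. We also leave open whether near-linear time can be reached for penalties well below $\sqrt m$ on arbitrary dendrograms.

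\end{document}
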